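# Identifying the Best Arm without Identifying the Support in Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso-OD algorithm of Yavas and Tan (2023) finds the best arm of an $s$-sparse linear bandit by first confining the support of the unknown parameter to $s+s^2$ coordinates. We ask whether the best arm can be found with a budget that is too small for any such first phase, and we answer by determining the optimal budget exactly. Consider $K$ random sign arms in dimension $d$, polynomial sparsity, gap $\Delta$, and budgets between $d$ and $K$. The minimax error probability of adaptive algorithms falls from 1 to 0 at $T=\Lambda s^2(\log d)/\Delta^2$, where $\Lambda$ solves an obstacle problem for subharmonic functions. On the worst perfectly conditioned arm set, the constant is $4\Lambda$. For $s=d^\alpha$ with $\alpha<1/2$ and polynomial $K$, we show that $\frac4\pi(1-2\alpha)\le\Lambda<2(1-2\alpha)$. Consequently, there are budgets at which the best arm is identified reliably, although every method of selecting $s+s^2$ coordinates misses almost all of the support on some instance. Finally, we show that a budget of order $s^2(\log d)/\Delta^2$ is necessary even when the arms are the $d$ rows of the Walsh–Hadamard matrix.

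## 1 Introduction

In a linear bandit, the mean reward of an arm is the inner product of a known arm vector and an unknown parameter $\theta\in\mathbb R^d$. Fixed-budget best-arm identification (BAI) asks for the arm with the largest mean after $T$ pulls. For this problem, Yang and Tan (2022) give the minimax optimal algorithm OD-LinBAI. Maiti et al. (2026) study how much adaptivity helps in finding a nearly best arm.

When $\theta$ has only $s$ nonzero entries, one hopes to pay for $s$ instead of $d$. Hao et al. (2020) combine an E-optimal design with Lasso to minimize regret. Jang et al. (2022) improve their bounds with the PopArt estimator. Its $\ell_1$ guarantee implies that $O(s^2(\log d)/\Delta^2)$ pulls identify a best arm with gap $\Delta$ on a well-conditioned arm set. Yavas and Tan (2023) introduce fixed-budget BAI for the sparse model. Their Lasso-OD algorithm selects at most $s+s^2$ coordinates that contain the support and runs OD-LinBAI on them. They compare its error exponent with a lower bound for an agent who is told the support. For $s$-sparse polynomials on $\{\pm1\}^n$ with $s\le n$, van Doornmalen et al. (2026) show that learning all values to accuracy $\varepsilon$ takes $\Theta(ns^2/\varepsilon^2)$ queries.

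In non-sequential statistics, some tasks are known to be easier than variable selection. Examples are detection (Ingster, 1997; Donoho and Jin, 2004) and classification (Ingster et al., 2009). Closest to our analysis is the estimation of the sum of a sparse Gaussian mean vector (Cai and Low, 2004). Collier et al. (2017) attain its optimal rate by thresholding at $\sqrt{2\log(1+d/s^2)}$.

This paper asks whether the best arm is cheaper to find than the support. In the regime we study, the two costs are both measured on the scale $s^2(\log d)/\Delta^2$, so bounds that hold up to constant factors cannot decide the question.

**Contributions.**

1. We determine the budget of sparse BAI up to a factor $1+o(1)$, for almost all sign arm sets (Theorem 1) and for the worst perfectly conditioned arm set (Theorem 2). The lower bounds cover all adaptive algorithms.
2. We prove that this budget is strictly smaller than the budget needed to place even a fixed fraction of the support among $s+s^2$ coordinates (Theorem 3 and Corollary 1).
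3. We show that order $s^2(\log d)/\Delta^2$ is needed even for $d$ explicit orthogonal arms and arbitrarily small gaps (Theorem 4).

## 2 Problem Formulation

There are $K$ known arms $a(1),\dots,a(K)\in[-1,1]^d$ with means $\mu_k=\langle a(k),\theta\rangle$. At time $t$, the agent chooses an arm $k_t$ using the past and observes $r_t=\mu_{k_t}+\epsilon_t$, where the $\epsilon_t$ are independent $N(0,1)$ variables. After $T$ pulls it outputs $\hat k$, and it errs if $\hat k$ is not the best arm.

Let $\Theta$ be the set of $\theta$ with $\|\theta\|_0\le s$ for which one arm exceeds all others by at least $\Delta$. Let $\Theta_\kappa\subseteq\Theta$ impose, in addition, that $|\mu_k|\le1$ for all $k$ and that every nonzero entry of $\theta$ has magnitude at least $\kappa\Delta/s$. Our upper bounds hold on $\Theta$. Our lower bounds hold on $\Theta_\kappa$, which has the bounded means and known minimum signal assumed by Yavas and Tan (2023).

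**Notation:** We write $\ell=\log d$ for the natural logarithm, $S(\theta)$ for the support, $Z$ for a standard normal variable, and $\phi$ for its density. The value of the E-optimal design is
$$C_{\min}=\max_{\nu}\ \sigma_{\min}\Big(\sum_k\nu_k\,a(k)a(k)^\top\Big)\le1,$$
where $\nu$ ranges over distributions on the arms. Complex numbers are written $z=x+iy$. All limits are as $d\to\infty$. Positive constants $c$ and $C$ do not depend on $d$ and may change from line to line.

**Model assumptions:** Throughout, $0<\Delta\le1/4$. Except in Theorem 4, we assume for fixed $\alpha$, $\gamma\ge0$, and $c_0>0$ that
$$s=d^{\alpha+o(1)},\qquad \log K=d^{\gamma+o(1)},\qquad d^{1+c_0}\le s^2/\Delta^2\le K^{1-c_0},\tag{1}$$
and that the exponents
$$A=1-2\alpha+\gamma,\qquad B=\alpha-\gamma$$
are positive. Polynomial $K$ corresponds to $\gamma=0$ and $0<\alpha<1/2$. For fixed $\lambda>0$, let
$$T_\lambda=\lfloor\lambda s^2\ell/\Delta^2\rfloor .$$

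## 3 Our Algorithm: Score-and-Verify

### 3.1 Motivation

Least squares reduces the data to $Y\sim N(\xi,I_d)$, where $\xi$ is a multiple of $\theta$. To rank the arms, we need the $K$ sums $\langle a(k),\xi\rangle$ only to accuracy of order $s\sqrt\ell$. Suppose that we apply a function $\psi$ to each $Y_j$. A zero coordinate may then contribute variance up to $s^2/(d\log K)\approx d^{-A}$, and a nonzero one up to $s/\log K\approx d^{B}$. Thresholding at $\sqrt{2A\ell}$ uses the first allowance but not the second.

The mean response $F=\psi*\phi$ is an entire function, and both allowances bound its growth in the complex plane. Since $\log|F|$ is subharmonic, rescaling suggests the following definition.

**Definition 1.** A subharmonic function $u$ on $\mathbb C$ is *$(A,B)$-admissible* if
$$u(x+iy)\le\tfrac12\big(y^2+\min\{x^2-A,\,B\}\big)\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on }\mathbb R .$$
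We set
$$\Lambda=\Lambda(A,B)=\inf\{x^2:\ x\in\mathbb R,\ u(x)=0\text{ for some admissible }u\}.$$

### 3.2 The Score Function

**Lemma 1.** Fix $x_0>\sqrt\Lambda$. There is $\eta\in(0,B)$ such that, for all large $d$, some $\psi:\mathbb R\to\mathbb R$ and $F=\psi*\phi$ satisfy $F(0)=0$ and
$$\sup_{t\in\mathbb R}|F(t)-t|\le x_0\sqrt\ell,\qquad \mathbb E\,\psi(Z)^2\le d^{-A-\eta},\qquad \sup_{t\in\mathbb R}|\psi(t)-t|\le d^{(B-\eta)/2}.$$

**Lemma 2.** Let $Y\sim N(\xi,I_d)$ with $\|\xi\|_0\le s$, and apply $\psi$ and $F$ coordinatewise. The vector $v=F(\xi)-\xi$ is $s$-sparse, and $\|v\|_\infty\le x_0\sqrt\ell$. With probability $1-o(1)$, uniformly in $\xi$ and in the arms,
$$\max_k|\langle a(k),\psi(Y)-\xi-v\rangle|\le2s .$$

Both lemmas are proved in Appendix B.

### 3.3 Score-and-Verify Algorithm

**Algorithm 1.** *Input:* the budget $T$, the arms, and $\psi$ from Lemma 1.

1. Set $T_2=\lfloor T/\ell\rfloor$, $T_1=T-T_2$, $N=(1-1/\ell)C_{\min}T_1$, and $n=\lceil\ell^2\rceil$.
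2. Pull $T_1$ arms drawn independently from the E-optimal design. Let $X$ be the design matrix. If $\sigma_{\min}(X^\top X)<N$, output any arm.
3. Compute the least squares estimate $\hat\theta$. Form $Y$ by adding independent $N(0,I_d-N(X^\top X)^{-1})$ noise to $\sqrt N\hat\theta$.
4. Keep the $n$ arms with the largest scores $\langle a(k),\psi(Y)\rangle$.
5. Pull each of them $\lfloor T_2/n\rfloor$ times, and output the one with the largest average in these pulls.

## 4 Main Results

### 4.1 The Constant $\Lambda$

**Proposition 1.** The ratio $\Lambda/A$ is a non-increasing function of $B/A$, and
$$\tfrac4\pi A\le\Lambda<2A .$$
It tends to $2$ as $B/A\to0$ and to $4/\pi$ as $B/A\to\infty$.

The proof is in Appendix A.

### 4.2 The Optimal Budget

An arm set is *random* if its $Kd$ entries are independent uniform signs. The agent sees the arm set, and $\theta$ may depend on it.

**Theorem 1.** With probability $1-o(1)$, a random arm set has the following properties at budget $T_\lambda$.

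(a) If $\lambda>\Lambda$, Algorithm 1 with a suitable $x_0$ has error probability $o(1)$, uniformly over $\Theta$.

(b) If $\lambda<\Lambda$, every algorithm has error probability $1-o(1)$ at some $\theta\in\Theta_1$.

**Theorem 2.** (a) If $\lambda>4\Lambda$, then on every arm set with $C_{\min}>0$, Algorithm 1 with a suitable $x_0$ and budget $\lceil T_\lambda/C_{\min}\rceil$ has error probability $o(1)$, uniformly over $\Theta$.

(b) If $\lambda<4\Lambda$, there are arm sets with $C_{\min}=1$ on which every algorithm with budget $T_\lambda$ has error probability $1-o(1)$ at some $\theta\in\Theta_{1/2}$.

*Proof of Theorems 1(a) and 2(a).* We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $d$, and their expected sum has smallest eigenvalue $\sigma$, then the smallest eigenvalue of their sum is below $(1-\varepsilon)\sigma$ with probability at most $de^{-\varepsilon^2\sigma/(2d)}$.

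Take $\varepsilon=1/\ell$. By (1), a random arm set has $C_{\min}\ge1-1/\ell$ with probability $1-o(1)$. In both theorems, Step 2 therefore stops with probability $o(1)$. Otherwise,
$$Y\sim N(\sqrt N\theta,I_d),\qquad \sqrt N\Delta=(1+o(1))\,s\sqrt{\lambda\ell}.$$
On the event of Lemma 2, a suboptimal arm $k$ can score as high as the best arm only if
$$\langle a(k),v\rangle\ge\sqrt N\Delta-sx_0\sqrt\ell-4s=(\sqrt\lambda-x_0-o(1))\,s\sqrt\ell.\tag{2}$$

For Theorem 2(a), take $\sqrt\Lambda<x_0<\sqrt\lambda/2$. Then no arm satisfies (2).

For Theorem 1(a), take $\sqrt\Lambda<x_0<\sqrt\lambda$. Suppose that a set $U$ of $n$ arms satisfies (2). Then some $v'\in\{0,\pm1\}^d$ with $s$ nonzero entries has $\sum_{k\in U}\langle a(k),v'\rangle\ge cns$. By Hoeffding's inequality, a random arm set admits such a pair $(U,v')$ with probability at most $K^n(2d)^se^{-c^2ns/2}$. This is $o(1)$ because $\log K=o(s)$ and $\ell=o(n)$.

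In both cases the best arm survives Step 4. Step 5 then errs with probability at most $n\exp\{-T\Delta^2/(8\ell^3)\}=o(1)$. ∎

The lower bounds are proved in Appendix C.

### 4.3 Support Estimation Needs a Larger Budget

**Theorem 3.** Fix $\beta\in(0,1)$ and $\lambda<2(1-\beta)$. With probability $1-o(1)$, a random arm set has the following property. For every algorithm that makes $T_\lambda$ pulls and outputs a set $\hat S$ of at most $d^{\beta+o(1)}$ coordinates, there is $\theta\in\Theta_1$ with
$$\mathbb E\,|\hat S\cap S(\theta)|=o(|S(\theta)|).$$

The proof is in Appendix C. Taking $\beta=2\alpha$ and using the strict inequality in Proposition 1 answers our question.

**Corollary 1.** Let $\gamma=0$. The interval $\Lambda<\lambda<2(1-2\alpha)$ is non-empty. For such $\lambda$ and almost all sign arm sets, $T_\lambda$ pulls identify the best arm with probability $1-o(1)$ throughout $\Theta$. With the same budget, every procedure that selects $s+s^2$ coordinates misses an expected $1-o(1)$ fraction of the support at some $\theta\in\Theta_1$.

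Thus no choice of design or estimator lets the first phase of Lasso-OD meet its goal at the optimal budget. For lists of $O(s)$ coordinates, the ratio of the two budgets exceeds $(1-\alpha)/(1-2\alpha)$, which is unbounded as $\alpha\to1/2$.

### 4.4 A Lower Bound for Orthogonal Arms

Assumption (1) requires more arms than pulls. The next theorem shows that the order of the budget does not depend on this.

**Theorem 4.** Let $K=d=2^n$. Index arms and coordinates by $\mathbb F_2^n$, and let $a(k)_j=(-1)^{k\cdot j}$. Fix $\omega\in(0,1/2)$, and suppose that $s\le d^{1/2-\omega}$ and $s/\ell\to\infty$. If
$$T\le\frac{\omega^2s^2\log d}{36\,\Delta^2},$$
then every algorithm has error probability $1-o(1)$ at some $\theta\in\Theta_1$.

The proof is in Appendix D. The $\ell_1$ bound of Jang et al. (2022, Th. 1) matches this order. If the support is known, $O(s\ell/\Delta^2)$ uniform pulls suffice, because least squares then estimates each mean with variance $O(s/T)$. An unknown support therefore costs a factor of order at least $s$ here.

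Theorem 4 also shows that merely locating the maximum of a sparse Boolean polynomial takes $\Omega(ns^2/\Delta^2)$ queries for $n\ll s\le2^{(1/2-\omega)n}$. The bound of van Doornmalen et al. (2026) concerns learning the whole polynomial and requires $s\le n$.

## 5 Conclusion

We found the exact first-order budget for sparse BAI and showed that it is smaller than the budget for support screening. Our results assume Gaussian noise of known variance and are asymptotic in $d$. They locate the budget at which the error probability begins to vanish, and do not address the error exponent at fixed $s$. We have no closed form for $\Lambda$ between its two limits, and Lemma 1 is an existence statement. An explicit score function and the exact constant in Theorem 4 remain open.

## Appendix A: Admissible Functions

By the Phragmén–Lindelöf principle in a strip, every admissible $u$ satisfies
$$u(x+iy)\le\tfrac12(B+1)|y|\qquad\text{for }|y|\le1.\tag{3}$$

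**Lemma 3.** If $0<x_0<\sqrt\Lambda$, there is $c>0$ such that every admissible $u$ is at most $-c$ on $[-x_0,x_0]$.

*Proof.* Otherwise there are admissible $u_i$ and points $x_i\to x\in[-x_0,x_0]$ with $u_i(x_i)\to0$. A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$ (Hörmander, 1983, Th. 4.1.9). The second case holds here.

The limit inherits the continuous upper bounds in Definition 1 and (3), so it is admissible. By the sub-mean inequality at $x_i$, the average of $u$ over every disc centered at $x$ is nonnegative. Hence $u(x)=0$, contradicting $x^2<\Lambda$. ∎

*Proof of Proposition 1.* The map $u\mapsto q\,u(\cdot/\sqrt q)$ gives $\Lambda(qA,qB)=q\Lambda(A,B)$, and $\Lambda$ is non-increasing in $B$ by definition. We may therefore take $A=1$.

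*(i) The bound $\Lambda<2$.* Let $E=\sqrt2$ and $g=\frac12(y^2-(x-E)^2)$. This function is harmonic and vanishes at $E$. It is admissible, since
$$\tfrac12(|z|^2-1)-g=(x-E/2)^2,\qquad \tfrac12(y^2+B)-g=\tfrac12\big(B+(x-E)^2\big),$$
and $g=-\frac12(x-E)^2$ on $\mathbb R$.

To perturb $g$, put $\zeta=\frac\pi{2E}(z-E/2)$ and $h=\operatorname{Re}(2\zeta-\tan\zeta)+1-\pi/2$. The function $h$ is harmonic for $-E/2<x<3E/2$, and $h$ and $\nabla h$ are bounded on closed substrips. Also $h(E)=h_x(E)=0$, while $h=1-\pi/2<0$ on the line $x=E/2$.

Let $\chi(x)$ be a smooth cutoff supported in $(-E/2,3E/2)$ and equal to 1 on $[0,1.2E]$. For large $C$,
$$W=\chi h+C\operatorname{dist}(x,[E/2,E])^2$$
is subharmonic. It satisfies $W\le C'(x-E)^2$ on $\mathbb R$ and $W\le C'(x-E/2)^2-c$ on $\mathbb C$. For small $\varepsilon>0$, the function $g+\varepsilon W$ is therefore $(q,qB)$-admissible with $q=1+2\varepsilon c$, and it vanishes at $E$. Thus $q\Lambda\le2$.

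*(ii) The limit $B\to0$.* Let $u$ be admissible with $u(x_1)=0$. By reflection, assume $x_1>0$. The three-lines theorem shows that $M(x)=\sup_y\{u(z)+\frac12\operatorname{Re}z^2\}$ is convex. Moreover,
$$M(x)\le\min\{x^2-\tfrac12,\ \tfrac12(x^2+B)\},\qquad M(x_1)\ge x_1^2/2.$$
Comparing the slopes of $M$ on $[x_1/2,x_1]$ and $[x_1,x_1+\sqrt B]$ gives $x_1/2+1/x_1\le x_1+\sqrt B$. Hence $\sqrt\Lambda\ge\sqrt{2+B}-\sqrt B$.

*(iii) The bound $\Lambda\ge4/\pi$.* Now let $E=\sqrt{4/\pi}$ and $\Omega=\{x>0,\ x^2-y^2>E^2/2\}$. Define an even function $U$ by $U=\frac12(|z|^2-1)$ outside $\Omega\cup(-\Omega)$, and
$$U(z)=\operatorname{Re}\int_E^z\sqrt{E^2-\zeta^2}\,d\zeta\quad\text{on }\Omega'=\Omega\setminus[E,\infty),$$
using the principal root. This extends continuously by $U=0$ to $[E,\infty)$.

On $\partial\Omega$ the root equals $\bar z$, so the two formulas have the same gradient there. At $E/\sqrt2$, both equal $E^2(1/4-\pi/8)$. Thus $U$ is $C^1$ across $\partial\Omega$. Near $(E,\infty)$, the derivative $U_y$ has the sign of $y$, so the sub-mean inequality holds on this ray. The points $\pm E$ are removable by continuity. Hence $U$ is subharmonic. It is negative on $(-E,E)$ and zero on the rest of $\mathbb R$.

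In $\Omega'$ we have $E^2-z^2=\bar z^2-t$ with $t>0$. Since $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$, it follows that $U_x\le x$. Integrating horizontally from $\partial\Omega$ gives $U\le\frac12(|z|^2-1)$ everywhere.

Let $u$ be admissible. Then $u-U$ is subharmonic in $\Omega'$, nonpositive on its boundary, and at most $C(1+|z|^2)$. The harmonic function $\operatorname{Re}(E-z)^{9/4}$ is at least $c|z|^{9/4}-C$ on $\Omega'$, because $|\arg(E-z)|\in[3\pi/4-o(1),\pi]$ at infinity. Using it as a Phragmén–Lindelöf barrier gives $u\le U$ in $\Omega'$. By symmetry and admissibility, $u\le U$ everywhere. So $u$ has no zero in $(-E,E)$.

*(iv) The limit $B\to\infty$.* Fix $t\in(0,1)$ and let $V=\frac12(y^2-1)$. Let $\chi(z)=\chi_0(\varepsilon\log|z|)$, where $\chi_0$ is a smooth $[0,1]$-valued function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Set
$$u=V+(1-t)\chi\cdot(U-V)+t/2 .$$
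For $|z|\ge1$, the function $U-V$ is $O(|z|^2)$ and its gradient is $O(|z|)$. The distributional Laplacian of $u$ is therefore at least $t-C\varepsilon$, which is positive for small $\varepsilon$.

Also $u\le\frac12(|z|^2-(1-t))$ on $\mathbb C$, $u\le0$ on $\mathbb R$, and $u(E)=0$. Outside a compact set, $u=V+t/2$. Hence $\Lambda(1-t,B')\le4/\pi$ for some finite $B'$. Letting $t\to0$ completes the proof. ∎

## Appendix B: Proofs Related to the Score Function

We use the one-dimensional case of the theorem of Ohsawa and Takegoshi (1987). If $V$ is subharmonic on $\mathbb C$ and $V(m)=0$, then there is an entire function $G$ with
$$G(m)=1,\qquad\int_{\mathbb C}\frac{|G|^2e^{-V}}{(1+|z-m|^2)^2}\,dx\,dy\le C,\tag{4}$$
where $C$ is absolute. Unbiased estimation of an analytic approximation, as in Step 3 below, is the method of Lepski et al. (1999).

*Proof of Lemma 1.* **Step 1: a weight.** Choose an admissible $u$ and $0<x_1<x_0$ with $u(x_1)=0$. Admissibility gives $x_1^2\ge A$. Fix $\tau\in(0,1/5)$ with $x_1<x_0\sqrt{1-4\tau}$. Put $L=\ell/(1-4\tau)$, $m=x_1\sqrt L$, and
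$$V(z)=(1-5\tau)L\,u(z/\sqrt L)+2\tau\big(y^2-(x-m)^2\big).$$
Then $V$ is subharmonic and $V(m)=0$. Definition 1, the bound (3), and the inequality $-(x-m)^2\le x^2-m^2/2$ give
$$2V\le(1-\tau)|z|^2-(1+\tau)A\ell,\tag{5}$$
$$2V\le(1-\tau)(y^2+B\ell)-4\tau(x-m)^2,\tag{6}$$
$$2V\le C-4\tau(x-m)^2\qquad\text{for }|y|\le2/\sqrt\ell.\tag{7}$$

**Step 2: the response $F$.** Take $G$ from (4), and let $g(z)=G(z)\overline{G(\bar z)}$. Apply the sub-mean inequality to $|G|^2$ on discs of radius $1/(\sqrt\ell+|z|)$ around $z$ and $\bar z$. The right sides of (5)–(7) are even in $y$ and vary by $O(1)$ on these discs. Therefore
$$|g(z)|\le C(\ell+|z|^2)^3e^{R(z)/2},\tag{8}$$
where $R$ is any of the three right sides. For (7), this holds when $|y|\le1/\sqrt\ell$.

On $\mathbb R$ we have $g\ge0$ and $g(m)=1$. Cauchy's estimate gives $|g'|\le C\ell^4$ on $[m-1,m+1]$, so $g$ has mass at least $c\ell^{-4}$ there. By (7) and (8),
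$$\int_{|x-m|>\ell^{1/4}}(1+|x|)g(x)\,dx\le e^{-c\sqrt\ell}.$$
Let $h$ be the multiple of $g(z)-g(-z)$ with $\int_0^\infty h=1$. The multiplier is $O(\ell^4)$, and $\int_0^\infty x|h(x)|\,dx=(1+o(1))m$.

Define the odd entire function $F$ by $F''=h$ and $F(0)=F'(0)=0$. For $t\ge0$ and large $d$,
$$|t-F(t)|=\Big|\int_0^\infty\min\{x,t\}h(x)\,dx\Big|\le x_0\sqrt\ell .$$
Integrating (8) along rays using (5), and along vertical lines using (6), gives
$$|F(z)|\le\ell^C(1+|z|)^C\,d^{-(1+\tau)A/2}\,e^{(1-\tau)|z|^2/2},\tag{9}$$
$$|\operatorname{Re}F(x+iy)-F(x)|\le\ell^C(1+|y|)^C\,d^{(1-\tau)B/2}\,e^{(1-\tau)y^2/2}.\tag{10}$$
In (10), the linear Taylor term is purely imaginary, and the last term of (6) absorbs all powers of $x$.

**Step 3: the score.** Let $\psi(t)=\mathbb E\,F(t+iZ)$. This is finite by (9) and real by symmetry. Let $Z'$ be an independent copy of $Z$. The mean value property gives
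$$\psi*\phi(t)=\mathbb E\,F(t+Z'+iZ)=F(t).$$
By (10) and the bound on $|F(t)-t|$, we have $|\psi(t)-t|\le\ell^Cd^{(1-\tau)B/2}$.

Write $F(z)=\sum_jc_jz^j$. The Hermite polynomials are $H_j(t)=\mathbb E(t+iZ)^j$, so $\psi=\sum_jc_jH_j$, where (9) justifies the interchange. Consequently,
$$\mathbb E\,\psi(Z)^2=\sum_jj!\,|c_j|^2=\frac1\pi\int_{\mathbb C}|F|^2e^{-|z|^2}dx\,dy\le\ell^Cd^{-(1+\tau)A}.$$
The lemma follows with $\eta=\tau\min\{A,B\}/2$. ∎

*Proof of Lemma 2.* The claims about $v$ follow from Lemma 1. Write $Y_j=\xi_j+Z_j$, $X_j=\psi(Y_j)-F(\xi_j)$, and $M=d^{(B-\eta)/2}$. Then $\mathbb EX_j=0$ and $|X_j|\le|Z_j|+2M$.

Let $X_j'=X_j1\{|Z_j|\le M\}$. With probability $1-o(1)$, we have $X_j'=X_j$ for all $j$. Moreover, $|X_j'|\le3M$, $\sum_j|\mathbb EX_j'|=o(1)$, and
$$\sum_j\mathbb E(X_j')^2\le d^{1-A-\eta}+9sM^2=s^2d^{-\gamma-\eta+o(1)}.$$
Since $s/M\ge d^{\gamma+\eta-o(1)}$, Bernstein's inequality gives
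$$\mathbb P\Big[\Big|\sum_ja(k)_j(X_j'-\mathbb EX_j')\Big|>s\Big]\le2\exp\{-d^{\gamma+\eta-o(1)}\}.$$
A union bound over the $K$ arms completes the proof. ∎

## Appendix C: Proofs of Theorems 1(b), 2(b), and 3

We correlate $\theta$ with one randomly chosen arm. Lemma 4 reduces the adaptive problem to a scalar one. Lemma 5 shows that a small number of other coefficients can mask the many coefficients of size $x_0\sqrt{\ell/T}$.

### C.1 Removing Adaptivity

Let $a(1),\dots,a(K_0)$ be independent draws from a product law $\rho$ on $\{\pm1\}^d$, and let the other $K-K_0$ arms be fixed sign vectors. Choose $k^*$ uniformly from $\{1,\dots,K_0\}$ and put $b=a(k^*)$. Given all of this, draw the $\xi_j$ independently, with the law of $\xi_j$ depending only on $j$ and $b_j$. Set $\theta=\xi/\sqrt T$.

Write $\mathcal I=\sum_jI(b_j;\xi_j+Z)$, where $I(\cdot\,;\cdot)$ is mutual information. Treating an adaptive design one coordinate at a time, as we do in (11), follows Arias-Castro et al. (2013). The additional difficulty here is that the algorithm sees $b$ among the arms.

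**Lemma 4.** If $\zeta=(2(T+1)(\log K)/K_0)^{1/4}<1/2$, every algorithm satisfies
$$\mathbb P[\hat k=k^*]\le\zeta+\frac{\mathcal I+\log2}{\log(1/(2\zeta))}.$$

*Proof.* We may assume that the algorithm is deterministic and makes exactly $T$ pulls. The transcript $h$ lists the rewards, the *named* indices $k_1,\dots,k_T,\hat k$, and the vectors of the named arms. Let $P$ be the law of $(k^*,b,h)$. Let $P'$ be its law when $b$ is instead a fresh draw from $\rho$, independent of the arms. Let $Q$ be the product of the three marginals of $P'$.

Under $P'$, condition on the arms and on $(b_i,\xi_i)_{i\ne j}$. Since all entries are signs,
$$S_j=T^{-1/2}\sum_ta(k_t)_j\Big(r_t-\sum_{i\ne j}a(k_t)_i\theta_i\Big)\tag{11}$$
has law $N(\xi_j,1)$, and the likelihood of $h$ is proportional to $\exp\{\xi_jS_j-\xi_j^2/2\}$. So $S_j$ is sufficient for $\xi_j$. The conditioning variables are independent of $(b_j,\xi_j)$, and the chain rule gives
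$$\mathrm{KL}(P'\|Q)=I_{P'}(b;h)\le\mathcal I.\tag{12}$$

Let $\mathcal E_h$ be the event that the arm set contains the listed vectors at the named indices, and that the algorithm, fed the listed rewards, names those indices. This event concerns the arm set alone. Under $P$ and $P'$, the density of $(k,b,h)$ is the same factor times $\mathbb P[\mathcal E_h,\,a(k)=b]$ and $\mathbb P[\mathcal E_h]\rho(b)$, respectively. Hence
$$R:=\frac{dP}{dP'}=\frac{\mathbb P[a(k)=b\mid\mathcal E_h]}{\rho(b)}.$$

Write $\mathbb P[\mathcal E_h]=\rho_hq_h$, where $\rho_h$ is the probability of the listed vectors. The density of $h$ under $P'$ is $\rho_hq_h$ times a probability density in the rewards. Summing over the index sequences gives $\mathbb E_{P'}[1/q_h]\le K^{T+1}$.

Given $\mathcal E_h$, the unnamed random arms have a product law conditioned on an event of probability $q_h$. The KL divergences of their marginals from $\rho$ therefore sum to at most $\log(1/q_h)$. By the inequalities of Pinsker and Jensen,
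$$\mathbb E_Q\big[|R-1|\,1\{k^*\text{ unnamed}\}\big]\le\sqrt{2\,\mathbb E\log(1/q_h)/K_0}\le\zeta^2 .$$

Let $\mathcal B$ be the event that $k^*$ is named or $R<1-\zeta$. Then $Q(\mathcal B)\le(T+1)/K_0+\zeta\le2\zeta$. By (12) and data processing,
$$P'(\mathcal B)\le\frac{\mathcal I+\log2}{\log(1/(2\zeta))}.$$
Finally, $P[\hat k\ne k^*]\ge P(\mathcal B^c)\ge(1-\zeta)P'(\mathcal B^c)$. ∎

### C.2 Masking a Point Mass

Obtaining least favorable priors by duality is a known method (Lepski et al., 1999). Polyanskiy and Wu (2019) combine it with complex analysis. Let
$$w(t)=d^A\phi(t)+d^{-B}(1+t^2)^{-2}.$$

**Lemma 5.** Fix $0<x_0<\sqrt\Lambda$, and let $m=x_0\sqrt\ell$ and $J=\{t\in\mathbb R:|t|\ge m\}$. There is $\eta>0$ such that, for all large $d$, some signed measure $\nu$ on $J$ satisfies
$$\int(1+t^2)\,d|\nu|\le d^{-\eta},\qquad\int\frac{((\delta_m-\nu)*\phi)^2}{w}\le d^{-2\eta}.$$

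*Proof.* Let $\psi$ be continuous with compact support, and let $F=\psi*\phi$. Suppose that $\int\psi^2w\le1$ and $|F(t)|\le1+t^2$ on $J$. Since $|\phi(t-z)|=\phi(t-x)e^{y^2/2}$, the Cauchy–Schwarz inequality gives
$$|F(z)|^2\le e^{y^2}\min\{d^{-A}e^{x^2},\ Cd^B(1+x^2)^2\}.$$
For a large constant $C_1$, the function $G(z)=F(\sqrt\ell z)e^{-z^2/2}/(C_1\ell)$ therefore satisfies
$$2\log|G|\le(\ell+1)y^2+\ell\min\{x^2-A,B\},$$
and $|G(x)|\le1$ for real $|x|\ge x_0$.

Let $M=\max\{1,\max_{[-x_0,x_0]}|G|\}$. Unless $G\equiv0$, the function
$$u=\frac{\log|G|-\log M-A/2}{\ell+1}$$
is admissible. Lemma 3 gives $|G|\le Me^{A/2}d^{-c}$ on $[-x_0,x_0]$. For large $d$ this forces $M=1$, and so $|F(m)|\le d^{-\eta}$ with $\eta=c/2$. By homogeneity, every continuous compactly supported $\psi$ satisfies
$$|F(m)|\le d^{-\eta}\max\Big\{\|\psi\|_{L^2(w)},\ \sup_{t\in J}\frac{|F(t)|}{1+t^2}\Big\}.$$

Apply the Hahn–Banach theorem on $L^2(w)\oplus C_0(J)$. It yields $g$ and $\nu$ with $\|g\|_{L^2(w)}+\int(1+t^2)\,d|\nu|\le d^{-\eta}$ such that $F(m)=\int\psi gw+\int F\,d\nu$ for every such $\psi$. Thus $(\delta_m-\nu)*\phi=gw$, which proves the lemma. ∎

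### C.3 The Hard Instances

Fix $p\in(0,1/2]$ and $\lambda<4(1-p)^2\Lambda$, and let $T=T_\lambda$. Choose $x_0$ with
$$\frac{\sqrt\lambda}{2(1-p)}<x_0<\min\{\sqrt\Lambda,\ 1.5\sqrt\lambda\}.$$
Take $m$, $J$, $\eta$, and $\nu$ from Lemma 5, and let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. Let $\pi_0$ have density $d^{-\eta}(1+t^2)^{-2}$ on $J$, and put
$$\varepsilon=\frac{(1-1/\ell)s}{pd}=d^{-A-B+o(1)}.$$

In Lemma 4, let each entry of a random arm equal $+1$ with probability $p$. Given $b_j=\pm1$, draw $\xi_j$ from
$$\pi_+=\varepsilon(\delta_m+\nu_-+\pi_0)+c_+\delta_0,\qquad\pi_-=\varepsilon(\nu_++\pi_0)+c_-\delta_0,$$
where $c_\pm$ make the total masses equal to 1.

**The information is small.** Let $f_\pm=\pi_\pm*\phi$ and $f=pf_++(1-p)f_-$. Then $f\ge\phi/2+\varepsilon\,\pi_0*\phi$. For $|t|\ge m$, we have $\pi_0*\phi(t)\ge cd^{-\eta}(1+t^2)^{-2}$. For $|t|\le m$, we have $\phi(t)\ge cd^{-A}$, because $x_0^2<2A$. Hence $f\ge d^{-A-\eta-o(1)}w$.

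Also $f_+-f_-=\varepsilon[(\delta_m-\nu)*\phi-(1-\nu(J))\phi]$. Bounding KL divergence by $\chi^2$ divergence gives
$$\mathcal I\le d\int\frac{(f_+-f_-)^2}{f}\le d\varepsilon^2\big(d^{A-\eta+o(1)}+C\big)\le d^{\gamma-\min\{\eta,A\}+o(1)}=o(\log K).$$
If $K_0\ge K/2$, then (1) gives $\zeta\le K^{-c_0/5}$ for large $d$. By Lemma 4, $\mathbb P[\hat k=k^*]=o(1)$, uniformly over algorithms.

**The instances are valid.** Call a coordinate *main* if it is drawn from the component $\varepsilon\delta_m$. Main coordinates have $b_j=1$, and their number is binomial with mean $(1-1/\ell)s$. Over the other nonzero coordinates, $\mathbb E\sum(1+\xi_j^2)\le Csd^{-\eta}$. Thus, with probability $1-o(1)$:

- $s/2\le\|\xi\|_0\le s-1$ and $\|\xi\|_2^2\le sm^2$;
- each of $\langle b,\xi\rangle$, $\sum_j\xi_j$, and $\|\xi\|_1$ equals $(1+o(1))sm$.

The other random arms are independent of $\xi$. By Hoeffding's inequality, with probability $1-o(1)$ they all satisfy
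$$\langle a(k),\xi\rangle\le(2p-1)\sum_j\xi_j+2\|\xi\|_2\sqrt{\log K}=(2p-1+o(1))sm .$$
So $k^*$ exceeds them by at least $(2(1-p)-o(1))x_0\Delta/\sqrt\lambda\ge\Delta$. Moreover, $\|\theta\|_1\le2\Delta$, and every nonzero $|\theta_j|$ is at least $m/\sqrt T\ge\Delta/(2(1-p)s)$.

*Proof of Theorem 1(b).* Take $p=1/2$ and $K_0=K$. With probability $1-o(1)$, we have $\theta\in\Theta_1$ with best arm $k^*$. Let $\sigma$ be the optimal worst-case success probability over $\Theta_1$, as a function of the arm set. Running a nearly optimal algorithm for each arm set shows that $\mathbb E\sigma\le\mathbb P[\hat k=k^*]+o(1)=o(1)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2(b).* Choose $p$ so small that $\lambda<4(1-p)^2\Lambda$. Modify the last coordinate so that every random arm has entry $+1$ there and $\theta_d=\Delta$. This coordinate contributes nothing to $\mathcal I$.

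For the fixed arms, take the negated rows of a Walsh–Hadamard matrix of order $d'\in[d,2d)$. Restrict them to $d$ columns, with the constant column last. The uniform design on these arms has Gram matrix $I_d$, so $C_{\min}=1$. Also $K_0=K-d'\ge K/2$.

Let $\theta'$ consist of the first $d-1$ entries of $\theta$. The fixed arms have means at most $\|\theta'\|_1-\Delta$, while $\mu_{k^*}=(1-o(1))\|\theta'\|_1+\Delta$. All means are at most $3\Delta$ in magnitude. Hence, with probability $1-o(1)$, we have $\theta\in\Theta_{1/2}$ with best arm $k^*$. The preceding averaging argument applies. ∎

*Proof of Theorem 3.* Use the same prior with $p=1/2$, $K_0=K$, $\nu=\pi_0=0$, and
$$\sqrt\lambda<x_0<\min\{\sqrt{2(1-\beta)},\ 1.5\sqrt\lambda\}.$$
The validity argument is unchanged. So $\theta\in\Theta_1$ and $|S(\theta)|\ge s/2$ with probability $1-o(1)$.

Condition on the arms, on $k^*$, and on $(\xi_i)_{i\ne j}$, and suppose that $b_j=1$. By (11), the likelihood ratio of $\xi_j=m$ to $\xi_j=0$ is $e^{mS_j-m^2/2}$. Under $\xi_j=m$, we have $S_j\le m+\ell^{1/4}$ with probability $1-o(1)$. Therefore
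$$\mathbb P[j\in\hat S,\ \xi_j=m]\le o(\varepsilon)+2\varepsilon\,e^{m^2/2+m\ell^{1/4}}\,\mathbb P[j\in\hat S].$$
Summing over $j$ gives
$$\mathbb E|\hat S\cap S(\theta)|\le o(s)+s\,d^{\,x_0^2/2+\beta-1+o(1)}=o(s).$$
Averaging over arm sets as before completes the proof. ∎

## Appendix D: Proof of Theorem 4

The instance resembles the hidden-period problem of Simon (1997). We insert the hidden structure one coefficient at a time, and we stop the experiment once the pulled arms become informative about the best one. The moment calculation is in the spirit of the martingale proof of hypercontractivity by Neveu (1976). We may assume that the algorithm is deterministic.

**The prior.** Identify arm $k$ with $\bar k=(1,k)$ in $\Gamma=\mathbb F_2^{n+1}$. Restricted to the arms, each character $\chi$ of $\Gamma$ is plus or minus a column of the arm matrix. Let $b=2\Delta/s$, and let the mean of arm $k'$ be $b\sum_{i=1}^s\chi_i(\bar k')$.

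Under $P_{k,i}$, the characters are independent and uniform, except that the first $i$ are conditioned on $\chi(\bar k)=1$. The law $P_0=P_{k,0}$ does not depend on $k$.

Under $P_{k,s}$, the $s$ columns are distinct with probability at least $1-s^2/d$, and $\mu_k=2\Delta$. Every other mean is $b$ times a sum of $s$ independent uniform signs, so it exceeds $\Delta$ with probability at most $e^{-s/8}$. Hence $\theta\in\Theta_1$ with best arm $k$ with probability $1-o(1)$.

**A stopping time.** Realize each reward as the increment, over one unit of time, of a Brownian motion whose drift is the mean of the pulled arm. Let $g_t\in\Gamma$ be the arm in use at time $t\in[0,T]$. Put
$$q=\lceil2/\omega\rceil,\qquad\kappa=(2q-1)b^2,\qquad\varepsilon=d^{\omega-1}.$$
Since $2q-1\le4.5/\omega$, the assumption on $T$ gives $e^{\kappa T}\le d^{\omega/2}$.

Define $D_t:\Gamma\to(0,\infty)$ from the pulled arms by
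$$D_0(v)=1\{v=0\}+1/|\Gamma|,\qquad\tfrac{d}{dt}D_t(v)=\kappa D_t(v+g_t).$$
Each $D_t(v)$ increases with $t$, and $\sum_vD_T(v)=2e^{\kappa T}$. Let $\sigma$ be the first time at which $D_t(\bar k)=\varepsilon$, or $T$ if there is none. The event
$$\mathcal E_k=\{D_T(\bar k)<\varepsilon,\ \hat k\ne k\}$$
is determined by the observations up to $\sigma$. On every path, it fails for at most $1+2e^{\kappa T}/\varepsilon$ values of $k$. Therefore
$$\frac1d\sum_kP_0(\mathcal E_k)\ge1-3d^{-\omega/2}.\tag{13}$$

**Changing one coefficient.** Fix $k$ and $i$, and condition on all characters except $\chi_i$. Let $Q$ be the law of the observations when the $i$-th summand is deleted from the means, and let $W$ be the driving Brownian motion under $Q$. Define
$$M_t(v)=\frac1{|\Gamma|}\sum_\chi\chi(v)\exp\Big\{b\int_0^t\chi(g_u)\,dW_u-\frac{b^2t}2\Big\}.$$
By Girsanov's theorem, the density processes of $P_{k,i-1}$ and $P_{k,i}$ with respect to $Q$ are $M_t(0)$ and $M_t(0)+M_t(\bar k)$. Their conditional probabilities of $\mathcal E_k$ thus differ by at most $\mathbb E_Q|M_\sigma(\bar k)|$.

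We have $M_0(v)=1\{v=0\}$ and $dM_t(v)=bM_t(v+g_t)\,dW_t$. Set
$$R_t(v)=\frac{M_t(v)^2}{D_t(v)},\qquad\Phi_t=\sum_vD_t(v)R_t(v)^q .$$
Use primes for values at $v+g_t$. By Itô's formula and Young's inequality, the drift of the $v$-th term of $\Phi_t$ is
$$\kappa D'\big(qR^{q-1}R'-(q-1)R^q\big)\le\kappa D'(R')^q .$$
Summing over $v$ bounds the drift of $\Phi_t$ by $\kappa\Phi_t$. So $e^{-\kappa t}\Phi_t$ is a nonnegative supermartingale. Since $\Phi_0\le1$, we get $\mathbb E_Q\Phi_\sigma\le e^{\kappa T}$.

As $D_\sigma(\bar k)\le\varepsilon$, it follows that
$$\mathbb E_Q|M_\sigma(\bar k)|\le\big(\varepsilon^{q-1}e^{\kappa T}\big)^{1/(2q)}\le\varepsilon^{1/2}d^{1/(2q)}\le d^{-1/2+3\omega/4}.$$

Summing over $i\le s\le d^{1/2-\omega}$ gives $|P_{k,s}(\mathcal E_k)-P_0(\mathcal E_k)|\le d^{-\omega/4}$. Together with (13), this shows that $\frac1d\sum_kP_{k,s}[\hat k=k]=o(1)$, which proves the theorem. ∎
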